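\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\operatorname{wt}}

\title{How small a target a variable-rate diffusion can hit at a set time:\\ large rate ratios in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian motion in $\R^n$, $n\geq 3$, is run at an adapted scalar rate confined to $[r_1,r_2]$, where $0<r_1<r_2$. I ask how small a set, chosen in advance, can contain its position at a fixed time with positive probability. I prove that, as $V=\sqrt{r_2/r_1}\to\infty$, the infimum of the Hausdorff dimensions of such sets is
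$$n-2+\frac{\log(4e)+o(1)}{\log V}.$$
The same expansion holds if probability one is required. To leading order in the same limit, I also find the best exponent for the probability of landing in $\epsilon^{-(n-2)-v/\log V}$ freely placed balls of radius $\epsilon$, for each fixed $v\in\R$. It is given by an explicit function of $v$ that does not depend on $n$.
\end{abstract}

\section{Introduction}

Fix an integer $n\geq 3$, a deadline $T>0$, and rates $0<r_1<r_2$. A \emph{strategy} consists of a standard $n$-dimensional Brownian motion $\mathbf{B}$ on some filtered probability space and a progressively measurable process $D_t\in[r_1,r_2]$. It moves a walker according to
\begin{equation}\label{SDE}
dX_t=\sqrt{D_t}\,d\mathbf{B}_t,\qquad X_0=0,\qquad t\in[0,T].
\end{equation}
Clark~\cite{Clark} asked how much a good strategy can raise the probability that $X_T$ lies within $\epsilon$ of one given point. For self-similar radial strategies and Bessel dimensions below two, he showed that the usual power $\epsilon^n$ improves at best to $\epsilon^{n-\eta}$. The gain $\eta>0$ is determined by transcendental equations in $n$ and
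$$V:=\sqrt{r_2/r_1}.$$
His formulas diverge from dimension two on. In this article I work in the transient dimensions, allow all strategies, and ask how far the gain can be pushed when the walker may also design the target. In particular, how small can the target be if the chance of hitting it is not to vanish?

Let $\mathbf{d}(n,V)$ be the infimum of the Hausdorff dimensions of the Borel sets $K\subset\R^n$ such that $\PP[X_T\in K]>0$ for some strategy. Define $\mathbf{d}^*(n,V)\geq\mathbf{d}(n,V)$ in the same way with the requirement $\PP[X_T\in K]=1$. By scaling, both depend on $r_1,r_2,T$ only through $V$.

\begin{theorem}\label{ThmDim}
For every integer $n\geq3$,
$$\lim_{V\to\infty}\big(\mathbf{d}(n,V)-(n-2)\big)\log V=\lim_{V\to\infty}\big(\mathbf{d}^*(n,V)-(n-2)\big)\log V=\log(4e).$$
\end{theorem}

The second result describes the passage from targets that are rarely hit to those of Thm.~\ref{ThmDim}. Let $\mathcal{P}(\epsilon,N)$ be the supremum of $\PP[X_T\in K]$ over all strategies and all unions $K$ of at most $N$ closed balls of radius $\epsilon$. For $d\geq0$ put
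$$\underline{\beta}(d,V):=\liminf_{\epsilon\searrow0}\frac{\log\mathcal{P}(\epsilon,\epsilon^{-d})}{\log\epsilon},\qquad \overline{\beta}(d,V):=\limsup_{\epsilon\searrow0}\frac{\log\mathcal{P}(\epsilon,\epsilon^{-d})}{\log\epsilon}.$$
A single target corresponds to $d=0$. Covering large balls by small ones and dividing these into groups gives
\begin{equation}\label{Subadd}
\mathcal{P}(M\epsilon,N')\leq C_{n,M}\Big(1+\frac{N'}{N}\Big)\mathcal{P}(\epsilon,N),\qquad M>0,\quad N\geq1,\quad N'\geq0.
\end{equation}
Hence these exponents, too, depend on $r_1,r_2,T$ only through $V$.

Define a continuous nonincreasing function $F:\R\to[0,\infty)$ by
\begin{equation}\label{DefF}
F(v):=\begin{cases}
\log(1+e^{-v}), & v\leq0,\\[2pt]
\log q-\dfrac{(q-1)(2-q)}{q}, & v=2-q+2\log\dfrac2q,\quad 1\leq q\leq2,\\[6pt]
0, & v\geq\log(4e).
\end{cases}
\end{equation}
In the middle line, $v$ decreases from $\log(4e)$ to $0$ as $q$ increases from $1$ to $2$.

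\begin{theorem}\label{ThmExp}
For every integer $n\geq3$ and every $v\in\R$,
$$\lim_{V\to\infty}\underline{\beta}\Big(n-2+\frac{v}{\log V},V\Big)\log V=\lim_{V\to\infty}\overline{\beta}\Big(n-2+\frac{v}{\log V},V\Big)\log V=F(v).$$
\end{theorem}

\begin{remark}
The following points indicate the scope of the results.
\begin{enumerate}
\item Inequality~(\ref{BetaLower}) below, with $q\to\infty$, gives $\underline{\beta}(0,V)\geq n-2$. So no strategy gains more than two powers of $\epsilon$ on a single target. Also $\overline{\beta}(0,V)\leq d+\overline{\beta}(d,V)$, and $v+F(v)\to0$ as $v\to-\infty$. The single-target exponent is therefore $n-2+o(1/\log V)$. It is a lower bound for $\mathbf{d}(n,V)$ by the mass distribution principle, but this bound misses the whole second term in Thm.~\ref{ThmDim}.

\item The function $F$ is continuously differentiable, but $F''$ jumps from $\frac14$ to $\frac18$ at $v=0$. The shape of the nearly optimal targets constructed below changes at this point.

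\item By Gy\"ongy's mimicking theorem~\cite{Gyongy}, every law of $X_T$ in~(\ref{SDE}) is also produced by a weak solution with $D_t=D(X_t,t)$, for a Borel function $D$ with values in $[r_1,r_2]$. The theorems thus hold for Markov strategies as well.

\item The lower bounds on $\mathbf{d}$ and $\underline{\beta}$ are also proved for $n=2$ (with $v\geq0$). The matching constructions need $n\geq3$. I do not determine either quantity at a fixed value of $V$.
\end{enumerate}
\end{remark}

\subsection{Further discussion}

The anomalous exponent for a single target was studied by McNamara~\cite{McNamara} in one dimension, and by Kamin, Peletier and V\'azquez~\cite{KPV} through Barenblatt's filtration equation. Armstrong and Trokhimtchouk~\cite{AT} treat general homogeneous fully nonlinear parabolic equations, and Armstrong and Zeitouni~\cite{AZ} treat controlled martingales in discrete time. For one space dimension, the related question of which Sobolev estimates survive under a measurable rate is addressed by Krylov~\cite{Krylov} and by Dong and Li~\cite{DongLi}.

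Fabes and Kenig~\cite{FK} and Safonov~\cite{Safonov} discovered that a uniformly elliptic diffusion can have a singular law at a fixed time. The closest predecessor of Thm.~\ref{ThmDim} that I know is due to Kaufman and Wu~\cite{KW}. For each $\delta>0$, they construct a parabolic operator in one space dimension whose parabolic measure is carried by a set of dimension less than $\delta$. I am not aware of an earlier determination of even the order of $\mathbf{d}(n,V)-(n-2)$ for $n\geq3$.

Here is an informal picture of the strategy behind Thm.~\ref{ThmDim}. Suppose the walker is in the unit ball with a time of order one left, and let $\rho$ be of order $1/V$. Scatter balls of radius $\rho$ outside the open unit ball so that about $2(r/\rho)^{n-2}$ of them lie within distance $r$ of the center, for each $r\geq1$. They form a shell on the unit sphere and a halo around it. The walker runs fast until it meets one of these balls, which happens in the shell half of the time. It then runs slowly until the time left is of order $\rho^2$, and repeats the procedure around that ball. The entropy of the choice of ball is $(n-2)\log(1/\rho)+\log(4e)$. For Thm.~\ref{ThmExp} the halo is thinned as $v$ decreases, and for $v\leq0$ only the shell remains.

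The replacement of a cloud of small balls by a killing rate is the ``crushed ice'' limit of Kac~\cite{Kac} and Rauch and Taylor~\cite{RT}, and I use Kac's Wiener sausage argument for it. The capture probability of a lone shell is of the kind found by Berg and Purcell~\cite{BP}. Grebenkov and Kolokolnikov~\cite{GK} optimize the density of such clouds for a different objective, the mean capture time.

The main task is to show that no other strategy does better. For this I combine the classical Picone inequality with a family of elliptic equations satisfied by every possible law of $X_T$. The article proceeds as follows.
\begin{itemize}
\item Section~\ref{SecStat} removes the time variable and derives these equations.
\item Section~\ref{SecAnalysis} uses them to bound the moments of the mass of small balls, uniformly over strategies.
\item Section~\ref{SecStrat} constructs the nearly extremal strategies.
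\item Section~\ref{SecProof} matches the two sides and proves Thms.~\ref{ThmDim} and~\ref{ThmExp}.
\end{itemize}

\section{The stationary equations}\label{SecStat}

In this section and the next, any $n\geq2$ is allowed. I normalize $T=r_2=1$ and $r_1=V^{-2}$, fix a strategy, and write $\mu$ for the law of $X_1$. Put
$$A:=-\tfrac12\Delta,\qquad \kappa:=(1+2^{n/2})V^2.$$
Nonnegative functions are identified with the measures of which they are densities. The next lemma contains everything I will use about the strategy.

\begin{lemma}\label{LemStat}
For $0<\delta\leq\frac14$ there are nonzero finite positive measures $H_\delta$ and probability measures $\nu_\delta$, with finite exponential moments, such that $H_\delta$ is nondecreasing in $\delta$ and, as distributions,
\begin{equation}\label{Stat}
AH_\delta=\nu_\delta-\mu,\qquad H_\delta\leq3\delta\,\nu_\delta,\qquad \nu_\delta\leq\frac{\kappa}{\delta}H_\delta.
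\end{equation}
\end{lemma}

\begin{proof}
Write $X_t=W_{\Lambda_t}$, where $\Lambda_t=\int_0^tD_s\,ds$ and $W$ is a Brownian motion in a filtration for which each $\Lambda_t$ is a stopping time. I first make the clock deterministic at early times by setting
$$\Lambda_t':=\min\big\{\Lambda_t,\ r_1t+2(t-\tfrac12)_+\big\},\qquad Y_t:=W_{\Lambda'_t}.$$
The $\Lambda'_t$ are stopping times bounded by $1$. They satisfy $\Lambda'_t=r_1t$ for $t\leq\frac12$ and $\Lambda'_1=\Lambda_1$, and the derivative $D'_t$ of $\Lambda'_t$ lies in $[r_1,3]$ a.e. Thus $Y_1$ has law $\mu$. For a test function $f$, Dynkin's formula gives $\frac{d}{dt}\E f(Y_t)=-\E[D'_t\,Af(Y_t)]$ for a.e. $t$.

With $\omega(t):=e^{-(1-t)/\delta}$, define
$$\int f\,dH_\delta:=\int_{1/4}^1\omega(t)\,\E[D'_tf(Y_t)]\,dt,\qquad
\int f\,d\nu_\delta:=\omega(\tfrac14)\,\E f(Y_{1/4})+\frac1\delta\int_{1/4}^1\omega(t)\,\E f(Y_t)\,dt.$$
Integration by parts in $t$ yields the equation in~(\ref{Stat}). The monotonicity, the moment bounds, the total mass of $\nu_\delta$, and $H_\delta\leq3\delta\nu_\delta$ follow directly from the definitions.

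For $t\in[\frac14,\frac12]$, the Gaussian density of $Y_{1/4}$ is at most $2^{n/2}$ times that of $Y_t$. Averaging over $t\in[\frac14,\frac14+\delta]$ shows that the first term of $\nu_\delta$ is at most $2^{n/2}$ times the second. The second is at most $V^2H_\delta/\delta$, because $D'_t\geq V^{-2}$.
\end{proof}

These measures will be smoothed by powers of the resolvent. For $r>0$ let
$$U_r:=(A+r^{-1})^{-1},\qquad S_r:=(1+rA)^{-m},\qquad m:=n+1.$$
Both operators are convolutions with positive, even, exponentially decaying kernels. The kernel of $(1+A)^{-m/2}$ is a multiple $k_0$ of $e^{-\sqrt2|x|}$. So the kernel of $S_r$ is $r^{-n/2}k(x/\sqrt r)$, where $k=k_0*k_0$ is a $C^2$ probability density. Since $|\nabla k_0|=\sqrt2\,k_0$, we have $|\nabla k|\leq\sqrt2\,k$ and $|\Delta k|\leq|\nabla k_0|*|\nabla k_0|=2k$.

Consequently, if $f=S_r\sigma$ for a nonzero positive measure $\sigma$ with some finite exponential moment, then
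\begin{equation}\label{LogLip}
|\nabla f|\leq\sqrt{2/r}\,f,\qquad |Af|\leq f/r.
\end{equation}
Call a function $f$ \emph{regular} if it is positive, $C^2$, exponentially decaying, and $(|\nabla f|+|\Delta f|)/f$ is bounded. The functions $S_r\sigma$ are regular, and so are sums, products and positive powers of regular functions. This justifies all integrations by parts in Sect.~\ref{SecAnalysis}.

The gradient bound in~(\ref{LogLip}) says that $\log f$ is Lipschitz. For $\alpha>0$, $t>0$ and measurable $\phi:\R^n\to[0,1]$, it gives the pointwise estimates
\begin{align}
\big|S_t(\phi f^\alpha)-f^\alpha S_t\phi\big|&\leq f^\alpha\int k(z)\big(e^{\alpha\sqrt{2t/r}\,|z|}-1\big)\,dz,\label{Slow}\\
S_r(f^\alpha)&\geq f^\alpha\int k(z)\,e^{-\alpha\sqrt2|z|}\,dz.\label{Crude}
\end{align}
The integral in~(\ref{Slow}) tends to zero with $t/r$.

\begin{lemma}\label{LemG}
The function $G_{\delta,r}:=(1+r\kappa/\delta)^mS_rH_\delta$ is nondecreasing in $r$, and
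\begin{equation}\label{GProps}
H_\delta+U_r\mu\leq G_{\delta,r},\qquad rS_r\mu\leq G_{\delta,r},\qquad G_{\delta,r}\leq(1+r\kappa/\delta)^mS_rG_{\delta,r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=\kappa/\delta$ and $Q_r=(1+r\lambda)(1+rA)^{-1}$, so that $G_{\delta,r}=Q_r^mH_\delta$. By~(\ref{Stat}), $(\lambda-A)H_\delta\geq\mu$. Therefore
$$\partial_rG_{\delta,r}=mQ_r^{m-1}(1+rA)^{-2}(\lambda-A)H_\delta\geq0,\qquad Q_rH_\delta-H_\delta=U_r(\lambda-A)H_\delta\geq U_r\mu.$$
Since $Q_r$ preserves order, $Q_r^jH_\delta$ increases with $j$. This proves the first and third inequalities in~(\ref{GProps}). The second follows by applying $Q_r^{m-1}$ to $U_r\mu\leq Q_rH_\delta$.
\end{proof}

\section{Analysis of the stationary equations}\label{SecAnalysis}

For $q>1$ write $\theta:=q-1$ and
\begin{equation}\label{Gamma}
\gamma_q:=\frac1q\Big(\frac q4\Big)^{\theta}\quad\text{if }q\leq2,\qquad \gamma_q:=\frac1q\Big(\frac\theta q\Big)^{\theta}\quad\text{if }q\geq2.
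\end{equation}
Note that $\gamma_q<1$. The closed ball with center $x$ and radius $\epsilon$ is denoted by $B(x,\epsilon)$.

\begin{proposition}\label{PropMoment}
Let $n\geq2$, $q>1$ and $\gamma\in(\gamma_q,1)$. There is a constant $c\in(0,1)$, depending only on $n,q,\gamma$, such that for all $V>1$, all strategies, and all $\epsilon>0$,
$$\int\mu\big(B(x,\epsilon)\big)^{\theta}\,\mu(dx)\leq C\epsilon^{\Theta},\qquad \Theta:=\theta(n-2)+\frac{\log(1/\gamma)}{\log(V/c)}.$$
Here $C$ depends only on $n,q,\gamma,V$.
\end{proposition}

The constant $\gamma_q$ comes from the following inequality, which I establish first.

\begin{lemma}\label{LemSharp}
Let $r,\zeta>0$ and $L:=A+r^{-1}$. Let $h,u,\Gamma$ be regular and put $w:=h+u$. Suppose that
$$Lu\geq0,\qquad Lw\geq0,\qquad w\leq\Gamma,\qquad |\nabla\Gamma|^2\leq\frac{2\zeta}{r}\Gamma^2.$$
Then
$$\int h^\theta Lu\leq\gamma_q\Big(\int\Gamma^\theta Lw+\frac{q^2\zeta}{r}\int\Gamma^\theta w\Big).$$
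\end{lemma}

\begin{proof}
Let $\mathcal{E}(\psi):=\int(\frac12|\nabla\psi|^2+r^{-1}\psi^2)$. For regular $\psi$ and $f$, integration by parts gives Picone's inequality
\begin{equation}\label{Picone}
\mathcal{E}(\psi)-\int\psi^2\,\frac{Lf}{f}=\frac12\int f^2\Big|\nabla\frac\psi f\Big|^2\geq0.
\end{equation}

Suppose first that $q\leq2$. Using $4\theta\leq q^2$ and then~(\ref{Picone}) with $f=w$,
$$\int h^\theta Lh=\frac{2\theta}{q^2}\int|\nabla h^{q/2}|^2+\frac1r\int h^q\geq\frac{4\theta}{q^2}\,\mathcal{E}(h^{q/2})\geq\frac{4\theta}{q^2}\int\frac{h^q}{w}\,Lw.$$
The function $y^\theta-4\theta q^{-2}y^q$ of $y\geq0$ has maximum $\gamma_q$, attained at $y=q/4$. Since $Lu=Lw-Lh$ and $Lw\geq0$,
$$\int h^\theta Lu\leq\int\Big(h^\theta-\frac{4\theta}{q^2}\frac{h^q}{w}\Big)Lw\leq\gamma_q\int w^\theta Lw\leq\gamma_q\int\Gamma^\theta Lw.$$

Now suppose that $q>2$, and put $\chi:=\Gamma^{(q-2)/2}$. The maximum of $y^\theta(1-y)$ on $[0,1]$ is $\gamma_q$, so $h^\theta u\leq\gamma_qw^q\leq\gamma_q(\chi w)^2$. By $Lu\geq0$ and~(\ref{Picone}) with $f=u$,
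$$\int h^\theta Lu\leq\gamma_q\,\mathcal{E}(\chi w)=\gamma_q\Big(\int\chi^2w\,Lw+\frac12\int w^2|\nabla\chi|^2\Big).$$
It remains to note that $\chi^2w\leq\Gamma^\theta$ and $\frac12|\nabla\chi|^2\leq q^2\zeta r^{-1}\chi^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropMoment}]
Let $\zeta>0$ be small. In this proof, $o(1)$ denotes a quantity whose absolute value is bounded by a function of $(n,q,\zeta)$ alone that tends to zero with $\zeta$. In particular, it is uniform in $V$ and in the strategy. Define
$$I(\delta,s):=\int G_{\delta,s}^\theta\,d\mu.$$
Given $0<s\leq\delta\leq\frac14$, set
$$r:=\zeta s,\qquad \delta':=\zeta^2s,\qquad t_0:=\frac{\zeta\delta'}{\kappa},\qquad M:=\lceil1/\zeta\rceil,\qquad s':=\zeta^Mt_0.$$
I will establish two statements.
\begin{enumerate}
\item[(i).] The quantity $I^*:=\sup_{0<t\leq t_0}\int S_t(G_{\delta',t}^\theta)\,d\mu$ satisfies $I^*\leq(\gamma_q+o(1))\,I(\delta,s)$.
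\item[(ii).] $I(\delta',s')\leq(1+o(1))\,I^*$.
\end{enumerate}

These imply the proposition as follows. Fix $\zeta$ so small that $I(\delta',s')\leq\gamma I(\delta,s)$. We have $s'\leq\delta'\leq\frac14$ and $s'=(c/V)^2s$, where $c^2:=\zeta^{M+3}/(1+2^{n/2})$. The step can thus be iterated from $\delta_0=s_0=\frac14$. This produces pairs $(\delta_i,s_i)$ with
$$s_i=\tfrac14(c/V)^{2i},\qquad I(\delta_i,s_i)\leq\gamma^iI(\tfrac14,\tfrac14)\leq C\gamma^i.$$
The last bound holds because $k$ is bounded and $H_{1/4}$ has mass at most $\frac34$. By the second inequality in~(\ref{GProps}), $\mu(B(x,\sqrt s))\leq C_ns^{(n-2)/2}G_{\delta,s}(x)$. This proves the assertion for $\epsilon=\sqrt{s_i}$. The other values $\epsilon\leq\frac12$ follow by monotonicity, and the case $\epsilon>\frac12$ is trivial.

\medskip
\noindent(i). Fix $t\leq t_0$, so that $t\leq\zeta s$. I apply Lem.~\ref{LemSharp} to
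$$h:=S_tH_{\delta'},\qquad u:=S_tU_r\mu,\qquad \Gamma:=S_tG_{\delta,s}.$$
By~(\ref{Stat}),
\begin{equation}\label{LuLw}
Lu=S_t\mu\geq0,\qquad Lw=S_t\nu_{\delta'}+\frac hr\geq\frac{h}{3\delta'}\geq0.
\end{equation}
Lemmas~\ref{LemStat} and~\ref{LemG} give $H_{\delta'}+U_r\mu\leq H_\delta+U_r\mu\leq G_{\delta,r}\leq G_{\delta,s}$, so $w\leq\Gamma$. Moreover $\Gamma$ is $S_s$ applied to a positive measure, so it obeys~(\ref{LogLip}) with $s=r/\zeta$ in place of $r$. All hypotheses of the lemma hold.

The same bounds~(\ref{LogLip}) give $|A(\Gamma^\theta)|\leq C_q\zeta r^{-1}\Gamma^\theta$. Hence for every regular $f$,
\begin{equation}\label{Mass}
\int\Gamma^\theta Lf=\int f\,L(\Gamma^\theta)=\frac{1+o(1)}{r}\int\Gamma^\theta f.
\end{equation}
With $f=w$, this shows that the error term in Lem.~\ref{LemSharp} is $o(1)\int\Gamma^\theta Lw$. With $f=h$, it shows that $\int\Gamma^\theta Lh=o(1)\int\Gamma^\theta Lw$, because $h/r\leq3\zeta Lw$ by~(\ref{LuLw}). Thus $\int\Gamma^\theta Lw=(1+o(1))\int\Gamma^\theta Lu$. Since $Lu=S_t\mu$ and $S_t$ is symmetric, the lemma now reads
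$$\int S_t(h^\theta)\,d\mu\leq(\gamma_q+o(1))\int S_t(\Gamma^\theta)\,d\mu.$$
Two applications of~(\ref{Slow}) with $\phi=1$ give $S_t(\Gamma^\theta)\leq(1+o(1))G_{\delta,s}^\theta$. Finally, $G_{\delta',t}\leq(1+\zeta)^mh$ because $t\leq t_0$. This proves (i).

\medskip
\noindent(ii). For $0\leq j\leq M$ put $t_j:=\zeta^jt_0$, $G_j:=G_{\delta',t_j}$ and $I_j:=\int G_j^\theta\,d\mu$. The functions $G_j$ decrease with $j$, and $I_M=I(\delta',s')$. By the third inequality in~(\ref{GProps}),
\begin{equation}\label{SubMean}
S_{t_j}G_j\geq(1+\zeta)^{-m}G_j.
\end{equation}
If $\theta\geq1$, Jensen's inequality gives $S_{t_M}(G_M^\theta)\geq(1-o(1))G_M^\theta$, and (ii) follows.

Let $\theta<1$. Fix $1\leq j\leq M$ and put $\phi:=G_j/G_{j-1}\in(0,1]$. Apply~(\ref{Slow}) with $f=G_{j-1}$, $t=t_j$ and $\alpha=1$. Together with~(\ref{SubMean}), it gives $S_{t_j}\phi\geq\phi-o(1)$. Apply it again with $\alpha=\theta$, and use $\phi^\theta\geq\phi$, to obtain
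$$S_{t_j}(G_j^\theta)\geq S_{t_j}(\phi\,G_{j-1}^\theta)\geq(\phi-o(1))\,G_{j-1}^\theta.$$
By concavity, $\phi\geq1-\theta^{-1}(1-\phi^\theta)$. Integration against $\mu$ therefore yields
$$(1-o(1))\,I_{j-1}\leq I^*+\theta^{-1}(I_{j-1}-I_j).$$
Average over $j$ and use $I_{j-1}\geq I_M$. The differences telescope, leaving
$$(1-o(1))\,I_M\leq I^*+\frac{I_0}{\theta M}.$$
By~(\ref{Crude}), $I_0\leq C_{n,q}I^*$. As $1/M\leq\zeta$, this proves (ii).
\end{proof}

\section{The nearly extremal strategies}\label{SecStrat}

In this section $n\geq3$. The first lemma turns a sequence of Brownian stopping times into a strategy that finishes exactly at the deadline.

\begin{lemma}\label{LemClock}
Let $0<a\leq1\leq b$ and $0<\rho\leq\frac12$. Let $W$ be a Brownian motion from the origin with stopping times $0=\sigma_0<\sigma_1<\cdots$. Let $\ell_k>0$ be known at time $\sigma_k$, with $\ell_0=1$ and
$$\rho\leq\frac{\ell_{k+1}}{\ell_k}\leq\frac12,\qquad a\ell_k^2\leq\sigma_{k+1}-\sigma_k\leq b\ell_k^2.$$
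Put $\sigma_\infty:=\lim_k\sigma_k$. Then $W_{\sigma_\infty}=X_T$ for a strategy with $T=2b$, $r_1=a\rho^2/(2b)$ and $r_2=1$.
\end{lemma}

\begin{proof}
For $k\geq1$ let $\sigma_k^+:=\sigma_k+a\ell_k^2$. Traverse the Brownian time intervals $[0,\sigma_1]$ and $[\sigma_k^+,\sigma_{k+1}]$ at rate $1$. Traverse $[\sigma_k,\sigma_k^+]$ at the constant rate that leaves real time exactly $2b\ell_k^2$ before the deadline.

By induction, the real time left at $\sigma_k$ lies in $[b\ell_{k-1}^2,2b\ell_{k-1}^2]$. So the real time allotted to $[\sigma_k,\sigma_k^+]$ lies in $[\frac12b\ell_{k-1}^2,2b\ell_{k-1}^2]$. The required rate thus belongs to $[a\rho^2/(2b),1]$, and it is known at time $\sigma_k$.

Real time is then an adapted, continuous, strictly increasing function of Brownian time, mapping $[0,\sigma_\infty]$ onto $[0,T]$. Its inverse $\Lambda_t$ consists of bounded stopping times. Hence $X_t:=W_{\Lambda_t}$ is a continuous martingale with $\langle X^i,X^j\rangle_t=\delta_{ij}\Lambda_t$, and L\'evy's characterization puts it in the form~(\ref{SDE}).
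\end{proof}

Radial positions will be recorded in the coordinate $y=|x|^{2-n}$. A \emph{profile} consists of points $0<y_1<\dots<y_J\leq1$, with $J\geq2$, and a probability vector $(p_1,\dots,p_J)$ with $p_1>0$. For $j\geq2$, the number $p_j$ is the intended probability of capture near $y_j$. The number $p_1$ is the intended probability of escape to the sphere of radius $R:=y_1^{-1/(n-2)}$. Put
\begin{equation}\label{hj}
h_j:=\sum_{i<j}p_i(y_j-y_i)>0,\qquad 2\leq j\leq J.
\end{equation}

\begin{lemma}\label{LemCloud}
Fix a profile and $\zeta\in(0,1)$. There are $0<a\leq1\leq b$ such that, for all sufficiently small $\rho$, there exist independent Poisson point processes $\Pi_2,\dots,\Pi_J$ in $B(0,R)$ with
$$\E|\Pi_j|=\rho^{2-n}\,\frac{p_j}{h_j}$$
and with the following property. Let $W$ be an independent Brownian motion started anywhere in $B(0,1)$. Let $\tau_1$ be its hitting time of $\{|x|=R\}$, and for $j\geq2$ let $\tau_j$ be the first time it is within distance $\rho$ of $\Pi_j$. Then the events
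$$E_j:=\{a\leq\tau_j\leq b,\ \ \tau_j<\tau_i\text{ for all }i\neq j\},\qquad 2\leq j\leq J,$$
satisfy $\PP[E_j]\geq(1-\zeta)p_j$.
\end{lemma}

\begin{proof}
For $j\geq2$ choose a continuous function $c_j\geq0$ with integral $p_j/h_j$, supported in a compact subset of $(y_1,1)$ close to $y_j$. Let $f_j$ be the radial function on $\R^n$ such that $x\mapsto|x|^{2-n}$ sends $f_j(x)dx$ to $c_j(y)dy$. Give $\Pi_j$ the intensity $\rho^{2-n}f_j$. Let $\mathfrak{c}_n$ be the capacity of the unit ball, normalized by $A|x|^{2-n}=\mathfrak{c}_n\delta_0$. I first study a model with killing rates, and then compare it with the clouds.

\medskip
\noindent(i). Stop $W$ at $\tau_1$, and kill it by cause $j$ at rate $\mathfrak{c}_nf_j(W_t)$. The rates are radial and vanish on $B(0,1)$. To compute the probability of each cause, we may therefore start from the uniform law $\varsigma$ on the unit sphere. The occupation density $g$ then solves $Ag+\mathfrak{c}_ng\sum_jf_j=\varsigma$, vanishes on $|x|=R$, and is constant on $B(0,1)$.

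For $1\leq|x|\leq R$ write $g(x)=h(|x|^{2-n})/\mathfrak{c}_n$. The equation becomes $h''=h\sum_jc_j$, with $h(y_1)=0$ and $h'(1)=1$. Thus $0\leq h'\leq1$ and
\begin{equation}\label{IntEq}
h(y)=y-y_1-\sum_{j\geq2}\int\big(\min(y,y')-y_1\big)\,h(y')\,c_j(y')\,dy'.
\end{equation}
The probability of cause $j$ is $\int\mathfrak{c}_nf_jg\,dx=\int c_jh\,dy$.

Let the support of each $c_j$ shrink to $y_j$. Any subsequential uniform limit of $h$ solves~(\ref{IntEq}) with point masses $(p_j/h_j)\delta_{y_j}$ in place of the $c_j$. That equation has only one solution, since the matrix $(\min(y_i,y_j)-y_1)_{i,j\geq2}$ is positive definite. Substitution shows that the solution is $\sum_ip_i(y-y_i)_+$, whose value at $y_j$ is $h_j$. So the probability of cause $j$ tends to $p_j$.

Fix the $c_j$ so that these probabilities are at least $(1-\zeta/3)p_j$. The killing rates are bounded and $\E\tau_1\leq R^2$. We can therefore choose $a$ and $b$ so that killing by cause $j$ occurs during $[a,b]$ with probability at least $(1-2\zeta/3)p_j$, from every starting point in $B(0,1)$.

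\medskip
\noindent(ii). Let $\mathcal{S}^\rho_t$ be the closed $\rho$-neighborhood of $W([0,t])$. After Brownian scaling, the Kesten--Spitzer--Whitman theorem states that $\rho^{2-n}\operatorname{vol}(\mathcal{S}^\rho_t)\to\mathfrak{c}_nt$ in probability as $\rho\to0$, for each $t$; see~\cite{Spitzer,LeGall}. Define
$$\Psi^\rho_j(t):=\rho^{2-n}\int_{\mathcal{S}^\rho_t}f_j,\qquad \Psi_j(t):=\mathfrak{c}_n\int_0^tf_j(W_s)\,ds.$$
For a partition $(t_i)$ of $[0,b]$, the set $\mathcal{S}^\rho_{t_{i+1}}\setminus\mathcal{S}^\rho_{t_i}$ lies within $\rho$ of $W([t_i,t_{i+1}])$. Its volume times $\rho^{2-n}$ tends to $\mathfrak{c}_n(t_{i+1}-t_i)$. Refining the partition, and using monotonicity in $t$, gives $\sup_{t\leq b}|\Psi^\rho_j(t)-\Psi_j(t)|\to0$ in probability. The convergence is uniform in the starting point, because $f_j$ is bounded and uniformly continuous.

Given $W$, the times $\tau_2,\dots,\tau_J$ are independent, with $\PP[\tau_j>t\mid W]=e^{-\Psi^\rho_j(t)}$. Hence
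$$\PP[E_j\mid W]=\int_{[a,b]\cap[0,\tau_1)}\ \prod_{i\neq1,j}e^{-\Psi^\rho_i(t)}\ d\big(1-e^{-\Psi^\rho_j(t)}\big).$$
By integration by parts, replacing every $\Psi^\rho_i$ by $\Psi_i$ changes this by at most $C_J\max_i\sup_{t\leq b}|\Psi^\rho_i-\Psi_i|$. So $\PP[E_j]$ converges, uniformly in the starting point, to the probability bounded at the end of (i). This proves the claim when $p_j>0$, and it is trivial when $p_j=0$.
\end{proof}

I now iterate the construction. Fix a profile and $\zeta$, take $a,b$ from Lem.~\ref{LemCloud}, and for large $V$ set
\begin{equation}\label{Rho}
\rho:=\frac{\sqrt{2b/a}}{V},\qquad\text{so that}\qquad \frac{\log(1/\rho)}{\log V}\longrightarrow1\quad\text{as }V\to\infty.
\end{equation}
Let $\Pi^k=(\Pi^k_j)_{j\geq2}$, $k\geq0$, be independent copies of the clouds.

A \emph{letter} for step $k$ is a pair $(j,\xi)$, where either $j\geq2$ and $\xi\in\Pi^k_j$, or $j=1$ and $\xi\in n^{-1/2}\mathbb{Z}^n$. I call $j$ its \emph{type}. A \emph{word} $\omega$ of length $k$ is a choice of letters $(j_i,\xi_i)$ for the steps $0\leq i<k$. It has a center $z(\omega)=z_k$ and a scale $\ell(\omega)=\ell_k$, defined by
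$$z_0=0,\quad \ell_0=1,\qquad z_{i+1}=z_i+\ell_i\xi_i,\qquad \ell_{i+1}=\begin{cases}\rho\,\ell_i,&j_i\geq2,\\ \ell_i/2,&j_i=1.\end{cases}$$

A Brownian motion $W$ from the origin, independent of the clouds, selects letters as follows. Start with $\sigma_0=0$. Suppose that by time $\sigma_k$ it has selected a word $\omega_k$ with $|W_{\sigma_k}-z_k|\leq\ell_k$. Consider the rescaled motion
$$W^k_t:=\ell_k^{-1}\big(W_{\sigma_k+\ell_k^2t}-z_k\big).$$
Define $\tau_j$ and $E_j$ for $W^k$ and $\Pi^k$ as in Lem.~\ref{LemCloud}, and put
$$\tau:=\max\{a,\min(b,\tau_1,\dots,\tau_J)\},\qquad \sigma_{k+1}:=\sigma_k+\ell_k^2\tau.$$
On $E_j$, the next letter has type $j$, and $\xi_k$ is a point of $\Pi^k_j$ nearest to $W^k_\tau$. If no $E_j$ occurs, it has type $1$, and $\xi_k$ is a lattice point nearest to $W^k_\tau$, hence within $\frac12$ of it. Ties are broken lexicographically. In both cases $|W_{\sigma_{k+1}}-z_{k+1}|\leq\ell_{k+1}$, so the procedure continues.

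For each realization of the clouds, Lem.~\ref{LemClock} gives a strategy with $\sqrt{r_2/r_1}=V$ and $X_T=W_{\sigma_\infty}$. Since $\sigma_\infty-\sigma_k\leq2b\ell_k^2$,
\begin{equation}\label{Near}
\E\big[\,\ell_k^{-2}|X_T-z_k|^2\ \big|\ \text{all clouds, and $W$ up to }\sigma_k\big]\leq1+2nb.
\end{equation}
Let $\mathcal{H}_k$ be generated by $\Pi^0,\dots,\Pi^{k-1}$ and by $W$ up to $\sigma_k$. The cloud $\Pi^k$ is independent of $W$ and of the earlier clouds. So the strong Markov property and Lem.~\ref{LemCloud} give
\begin{equation}\label{Types}
\PP[j_k=j\mid\mathcal{H}_k]\geq(1-\zeta)p_j,\qquad j\geq2.
\end{equation}

\section{Proofs of Theorems~\ref{ThmDim} and~\ref{ThmExp}}\label{SecProof}

Each proof has two parts: a bound for all strategies from Prop.~\ref{PropMoment}, and a choice of profile that attains it asymptotically.

\begin{proof}[Proof of Theorem~\ref{ThmDim}]
(i). Take any strategy, let $\Theta$ be as in Prop.~\ref{PropMoment}, and let $0<d<\Theta/\theta$. By Markov's inequality,
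$$\mu\big\{x:\mu(B(x,2^{-k}))>2^{-kd}\big\}\leq C\,2^{-k(\Theta-\theta d)}.$$
By Borel--Cantelli, $\mu$-almost every $x$ satisfies $\mu(B(x,2^{-k}))\leq2^{-kd}$ for all large $k$. The mass distribution principle shows that every Borel set of positive $\mu$-measure has dimension at least $d$. Thus $\mathbf{d}(n,V)\geq\Theta/\theta$. Letting $V\to\infty$ and then $\gamma\searrow\gamma_q$ gives, for $1<q\leq2$,
$$\liminf_{V\to\infty}\big(\mathbf{d}(n,V)-(n-2)\big)\log V\geq\frac{\log(1/\gamma_q)}{q-1}=\frac{\log q}{q-1}+\log\frac4q.$$
The right side tends to $\log(4e)$ as $q\searrow1$.

\medskip
\noindent(ii). Fix $v>\log(4e)$. Use the construction of Sect.~\ref{SecStrat} with
$$y_j=\frac jJ,\qquad p_1=\dots=p_{J-1}=\frac1{2J},\qquad p_J=\frac12+\frac1{2J},\qquad \zeta=\frac1{2J}.$$
Then $R\leq J$ and $h_j=j(j-1)/(4J^2)$. As $J\to\infty$,
\begin{equation}\label{Riemann}
\sum_{j\geq2}p_j\log h_j\longrightarrow\frac12\log\frac14+\frac12\int_0^1\log\frac{y^2}{4}\,dy=-\log(4e).
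\end{equation}

Give each letter of type $j\geq2$ the weight $\rho^{n-2}h_j$. Give the letter $(1,\xi)$ a weight proportional to $(1+|\xi|)^{-n-1}$, normalized so that the letters of type $1$ have total weight $p_1$. The letters for one step then have expected total weight $\sum_jp_j=1$. Let $\wt(\omega)$ be the product of the weights of the letters of $\omega$. By independence of the clouds,
\begin{equation}\label{Kraft}
\E\sum_{|\omega|=k}\wt(\omega)=1.
\end{equation}

Put $d:=n-2+v/\log(1/\rho)$, and call a word \emph{heavy} if $\wt(\omega)\geq\ell(\omega)^d$. Define
$$K:=\bigcap_{i\geq1}\ \bigcup_{k\geq i}\ \bigcup_{|\omega|=k,\ \omega\text{ heavy}}B\big(z(\omega),k\,\ell(\omega)\big).$$
This Borel set depends only on the clouds. For $d'>d$, the bound $\ell(\omega)\leq2^{-k}$ and~(\ref{Kraft}) give
$$\E\sum_{k\geq1}\ \sum_{|\omega|=k,\ \omega\text{ heavy}}\big(k\,\ell(\omega)\big)^{d'}\leq\sum_{k\geq1}k^{d'}2^{-k(d'-d)}<\infty.$$
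Hence $K$ almost surely has dimension at most $d$.

I next show that the selected words are eventually heavy. Write $\log(\wt(\omega_k)/\ell_k^d)=\sum_{i<k}Y_i$, where $Y_i$ is the contribution of step $i$. If $j_i=j\geq2$, then
$$Y_i=v+\log h_j\geq-C\log J.$$
For type $1$, let $Z_i:=(W^i_a-W^i_0)/\sqrt a$, a standard Gaussian vector independent of $\mathcal{H}_i$. Either $\tau\leq\tau_1$ or $\tau=a$, so $|\xi_i|\leq J+1+|Z_i|$. Therefore $Y_i\geq-C(\log J+|Z_i|)$ in this case. Here $C$ depends only on $n$.

The probability not accounted for by the lower bounds~(\ref{Types}) is $1-(1-\zeta)(1-p_1)\leq1/J$. Using Cauchy--Schwarz for the term with $Z_i$, we find
$$\E[Y_i\mid\mathcal{H}_i]\geq(1-\zeta)\sum_{j\geq2}p_j(v+\log h_j)-C\Big(\frac{\log J}{J}+\frac1{\sqrt J}\Big).$$
By~(\ref{Riemann}), the right side tends to $v-\log(4e)>0$. Fix $J$ so that it is positive. This also fixes $a$ and $b$, independently of $V$.

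For each large $V$, the $Y_i$ are $\mathcal{H}_{i+1}$-measurable and have bounded second moments. By the strong law for martingale differences, $\sum_{i<k}Y_i\to\infty$ almost surely. So $\omega_k$ is heavy for all large $k$. By~(\ref{Near}), Chebyshev's inequality and Borel--Cantelli, also $|X_T-z_k|\leq k\ell_k$ for all large $k$. Thus $X_T\in K$ almost surely.

By Fubini's theorem, we can freeze a realization of the clouds for which $K$ has dimension at most $d$ and $\PP[X_T\in K]=1$. Hence $\mathbf{d}^*(n,V)\leq n-2+v/\log(1/\rho)$ for all large $V$. Now use~(\ref{Rho}), let $v\searrow\log(4e)$, and recall that $\mathbf{d}\leq\mathbf{d}^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmExp}]
(i). Split a union $K$ of at most $N$ balls of radius $\epsilon$ into disjoint Borel pieces $K_i$, one inside each ball. By H\"older's inequality and Prop.~\ref{PropMoment},
$$\mu(K)^q\leq N^\theta\sum_i\mu(K_i)^q\leq N^\theta\int\mu(B(x,2\epsilon))^\theta\,\mu(dx)\leq CN^\theta\epsilon^\Theta.$$
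The constant does not depend on the strategy, so
\begin{equation}\label{BetaLower}
\underline{\beta}(d,V)\geq\frac{\Theta-\theta d}{q}.
\end{equation}
It follows that, for every $q>1$,
$$\liminf_{V\to\infty}\underline{\beta}\Big(n-2+\frac v{\log V},V\Big)\log V\geq\frac{\log(1/\gamma_q)-(q-1)v}{q}.$$
For $v\leq0$ take $q=1+e^{-v}$. For $0<v<\log(4e)$ take the value of $q$ in~(\ref{DefF}). In both cases, substitution of~(\ref{Gamma}) shows that the right side equals $F(v)$. For $v\geq\log(4e)$ use $\underline{\beta}\geq0$.

\medskip
\noindent(ii). Fix a profile and a probability vector $(\pi_2,\dots,\pi_J)$ with $\pi_j=0$ whenever $p_j=0$. Put
$$\Phi:=\sum_{j\geq2}\pi_j\log\frac{\pi_j}{p_j},\qquad \Xi:=-\Phi-\sum_{j\geq2}\pi_j\log h_j.$$
I claim that
\begin{equation}\label{Claim}
\limsup_{V\to\infty}\overline{\beta}\Big(n-2+\frac v{\log V},V\Big)\log V\leq\Phi\qquad\text{whenever }v>\Xi.
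\end{equation}

Fix $\zeta\in(0,1)$ and run the construction of Sect.~\ref{SecStrat} with a large $V$. Given a small $\epsilon$, choose $k$ with $\rho^k\leq\epsilon<\rho^{k-1}$. Choose integers $k_j\geq0$ with sum $k$ and $|k_j-k\pi_j|<1$. Let $\mathcal{W}$ be the set of words of length $k$ having exactly $k_j$ letters of type $j$ for each $j\geq2$. Independence of the clouds, inequality~(\ref{Types}) and Stirling's formula give
\begin{align*}
\E|\mathcal{W}|&=\frac{k!}{\prod_jk_j!}\prod_j\Big(\rho^{2-n}\frac{p_j}{h_j}\Big)^{k_j}=\rho^{-(n-2)k}e^{k\Xi+o(k)},\\
\PP[\omega_k\in\mathcal{W}]&\geq\frac{k!}{\prod_jk_j!}\prod_j\big((1-\zeta)p_j\big)^{k_j}=(1-\zeta)^ke^{-k\Phi+o(k)}.
\end{align*}

Every word in $\mathcal{W}$ has scale $\rho^k\leq\epsilon$. For frozen clouds, use as targets the balls of radius $M\epsilon$ about the centers of these words, where $M^2=2(1+2nb)$. Put $N:=\epsilon^{-(n-2)-v/\log V}$. By~(\ref{Near}) and~(\ref{Subadd}),
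$$\tfrac12\,\PP[\omega_k\in\mathcal{W}\mid\text{clouds}]\leq\mathcal{P}(M\epsilon,|\mathcal{W}|)\leq C\Big(1+\frac{|\mathcal{W}|}{N}\Big)\mathcal{P}(\epsilon,N).$$
Take expectations. Since $v>\Xi$, (\ref{Rho}) shows that for each sufficiently large $V$ we have $\E|\mathcal{W}|/N\to0$ as $\epsilon\to0$. Therefore
$$\overline{\beta}\Big(n-2+\frac v{\log V},V\Big)\leq\frac{\Phi-\log(1-\zeta)}{\log(1/\rho)}.$$
Letting $V\to\infty$ and then $\zeta\to0$ proves~(\ref{Claim}).

Since $F$ is continuous and vanishes from $\log(4e)$ on, it remains to show that $(\Xi,\Phi)$ can approach $(v_0,F(v_0))$ for each $v_0<\log(4e)$.

If $v_0\leq0$, take $J=2$, $y_2=1$, $p_2=(1+e^{-v_0})^{-1}$ and $\pi_2=1$. Then $\Phi=F(v_0)$ and $\Xi=v_0-\log(1-y_1)$, which tends to $v_0$ as $y_1\to0$.

If $0<v_0<\log(4e)$, let $q\in(1,2)$ correspond to $v_0$ in~(\ref{DefF}). Define probability measures on $(0,1]$ by
$$p(dy):=\Big(\frac1q-\frac12\Big)y^{\frac2q-2}\,dy+\frac12\delta_1,\qquad \pi(dy):=\Big(1-\frac q2\Big)dy+\frac q2\delta_1.$$
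They satisfy
$$h(y):=\int(y-y')_+\,p(dy')=\frac q4\,y^{2/q},\qquad \frac{d\pi}{dp}(y)=q\,y^{2-2/q}.$$
Let $y_j=j/J$ and $\mathcal{I}_j=(\frac{j-1}{J},\frac jJ]$. Put $p_j=p(\mathcal{I}_j)$ for $j\geq1$, and $\pi_j=\pi(\mathcal{I}_j)/(1-\pi(\mathcal{I}_1))$ for $j\geq2$.

For $j\geq2$, the number $h_j$ of~(\ref{hj}) lies between the values of $h$ at the endpoints of $\mathcal{I}_j$. Likewise $\pi(\mathcal{I}_j)/p_j$ lies between the values of $d\pi/dp$ there. These endpoints differ by a factor of at most two, so dominated convergence applies with the majorant $C(1+|\log y|)$. As $J\to\infty$,
\begin{align*}
\Phi&\longrightarrow\int\log\big(q\,y^{2-2/q}\big)\,\pi(dy)=\log q-\frac{(q-1)(2-q)}{q}=F(v_0),\\
\Xi&\longrightarrow-\int\log\Big(\frac{q^2y^2}{4}\Big)\,\pi(dy)=2\log\frac2q+2-q=v_0.
\end{align*}
This completes the proof.
\end{proof}

\end{document}
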